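# Lifting k-integer knapsack inequalities and the complexity of the Frobenius problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how hard it is to analyse the lifting function of a knapsack facet with $k$ general integer variables. For $k=2$, Agra and Constantino found superadditive valid lifting functions that lose less than one unit on an initial range of weights. We show that deciding whether such a function exists for the integer weights up to half the capacity is W[1]-hard with respect to $k$. Under the Exponential Time Hypothesis it cannot be done in time $f(k)L^{O(2^{ck})}$, where $L$ is the input length, $c>0$ is an absolute constant and $f$ is any computable function. The same bounds hold for the Frobenius number of $k$ integers. Under that hypothesis, therefore, the exponential degree of Kannan's polynomial algorithm is unavoidable. In the other direction, we compute the Frobenius number, and the largest violation of superadditivity of a lifting function, in time $f(k)L^{(\log 2k)^{O(k)}}$.

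## 1 Introduction

Lifting goes back to Gomory (1969). Wolsey (1977), Gu, Nemhauser & Savelsbergh (2000) and Atamtürk (2004) showed that a superadditive function lying below the lifting function supplies all the lifting coefficients at once. The price is the distance between the two functions. Agra & Constantino (2003, 2007) bounded this price for the facets of knapsack sets with two general integer variables. They described the lifting function through the continued fraction algorithm of Hirschberg & Wong (1976). From this description they obtained superadditive functions that lose less than one unit on the initial range where the steps of the lifting function repeat periodically.

We ask how far such an analysis can be carried for

$$Y=\Big\{y\in\mathbb N_0^k:\ \sum_{j=1}^k a_jy_j\le D\Big\},$$

where $a_1,\dots,a_k,D$ are positive integers. Let $L$ be the binary length of the input. One value of the lifting function is an integer program in $k$ variables, and can be found in time $f(k)L^{O(1)}$ (Lenstra 1983). A question about the whole function involves an alternation of quantifiers. Such questions are polynomial for fixed $k$ (Kannan 1990, Eisenbrand & Shmonin 2008), but the degree of the polynomial grows quickly with $k$.

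The classical question of this kind is the Frobenius problem: find the largest integer that is not a nonnegative integer combination of $k$ given coprime positive integers. Kannan (1992) solved it in polynomial time for fixed $k$. His algorithm and that of Barvinok & Woods (2003) have degree $k^{O(k)}$. For unrestricted $k$ the problem is NP-hard (Ramírez Alfonsín 1996), and its decision version is $\Sigma_2^p$-complete (Matsubara 2016, Rothvoss 2026). Hardness for unrestricted $k$ does not exclude a running time $f(k)L^{O(1)}$ like Lenstra's, and we know of no earlier result that excludes it.

We prove the following.

* **Lower bounds (Theorem 7.1).** The Frobenius problem is W[1]-hard with respect to $k$. Under the Exponential Time Hypothesis (ETH) the degree in $L$ must grow exponentially with $k$, whatever computable factor $f(k)$ is allowed. The same holds for deciding whether every superadditive valid lifting function of a facet of $conv(Y)$ loses a full unit on $[0,D/2]$. It also holds for deciding whether the lifting function fails to be superadditive on a given interval $[0,B]$.
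* **Upper bound (Theorem 8.5).** Degree $(\log 2k)^{O(k)}$ suffices to compute the Frobenius number and the largest violation of superadditivity.

Under ETH, the best degree for these last two problems is thus between $2^{\Omega(k)}$ and $2^{O(k\log\log k)}$.

The source of the hardness is the continued fraction structure that makes the case $k=2$ tractable. A 2-integer knapsack can store an arbitrary table, and $O(\ell)$ further variables can check $2^\ell$ entries of it. The first idea is due to Nguyen & Pak (2022), who used it for sentences with three blocks of quantifiers. We give a short version suited to our purpose. Encoding a large instance with logarithmically many integer variables is the idea behind the doubly exponential lower bounds of Kowalik et al. (2024) for integer cones and of Jansen, Ohnesorge & Pirotton (2025) for bin packing. We combine the two ideas and transfer the result to coins and to facets with only a linear increase in the number of variables. The upper bound follows Kannan's scheme, with the flatness theorem replaced by the theorem of Reis & Rothvoss (2023).

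Section 2 fixes the definitions. Section 3 stores a table in a 2-integer knapsack, and Section 4 reads it with few variables. Section 5 turns the resulting system into a set of coins. In Section 6 we associate a facet with a set of coins and determine its lifting function on $[0,D/2]$. The lower bounds are proved in Section 7 and the upper bound in Section 8. Three auxiliary proofs are in the Appendix.

## 2 Lifting and superadditivity

Let

$$\sum_{j=1}^k\alpha_jy_j\le\alpha \tag{2.1}$$

be a valid inequality for $Y$ with integer coefficients. Its *lifting function* is

$$\phi(z)=\min\Big\{\alpha-\sum_j\alpha_jy_j:\ \sum_j a_jy_j\le D-z,\ y\in\mathbb N_0^k\Big\},\qquad 0\le z\le D.$$

Weights are integers, so all arguments of lifting functions are integers in this paper. Logarithms are in base 2.

A function $\psi$ is *superadditive* on $[0,B]$ if $\psi(u)+\psi(v)\le\psi(u+v)$ whenever $u,v\ge0$ and $u+v\le B$. It is a *superadditive valid lifting function* if it is superadditive on $[0,D]$ and $\psi\le\phi$. In that case (2.1) remains valid when any new nonnegative integer variables are added, each variable of weight $z$ receiving the coefficient $\psi(z)$.

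**Definition 2.1** *The loss of $\psi$ on $[0,B]$ is $\max_{0\le z\le B}(\phi(z)-\psi(z))$. The defect of $\phi$ on $[0,B]$ is*

$$\max\{\phi(u)+\phi(v)-\phi(u+v):\ u,v\ge0,\ u+v\le B\}.$$

**Lemma 2.2** *On $[0,B]$, the loss of any superadditive valid lifting function is at least half the defect of $\phi$.*

**Proof:** If the loss is $\varepsilon$, then $\phi(u)+\phi(v)-2\varepsilon\le\psi(u)+\psi(v)\le\psi(u+v)\le\phi(u+v)$. □

A full unit can be lost already with three variables.

**Example 2.3** *Consider $31y_1+12y_2+18y_3\le160$. Multiplying by $6/31$ and rounding down gives $6y_1+2y_2+3y_3\le30$. This defines a facet, since it is tight at $(5,0,0)$, $(4,3,0)$ and $(4,0,2)$. Here $\phi(7)=2$, $\phi(29)=6$ and $\phi(36)=6$. So every superadditive valid lifting function loses at least one unit at $7$ or at $29$.*

Given positive integers $c_1,\dots,c_k$ with greatest common divisor 1, called *coins*, let $S$ be the set of their nonnegative integer combinations. A *representation* of $w$ is a vector $y\in\mathbb N_0^k$ with $\sum_jc_jy_j=w$. A *gap* is a nonnegative integer outside $S$. The *Frobenius number* $F$ is the largest integer outside $S$.

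ETH asserts that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. We use it only through the following result.

**Theorem 2.4** (Downey & Fellows 1995, Chen et al. 2006) *Deciding whether a graph with $\nu$ vertices has a clique of size $h$ is W[1]-hard with respect to $h$. Under ETH it cannot be done in time $f(h)\nu^{o(h)}$ for any computable $f$.*

## 3 A table stored in a 2-integer knapsack

Consider two weights $q>p>0$. The function $d\mapsto\lfloor pd/q\rfloor$ is superadditive. We are interested in the arguments at which it is always strictly so.

**Definition 3.1** *An integer $d\in[1,q]$ is decomposable if $d=d'+d''$ for positive integers $d',d''$ with*

$$\lfloor pd'/q\rfloor+\lfloor pd''/q\rfloor=\lfloor pd/q\rfloor .$$

*Otherwise it is indecomposable.*

The indecomposable integers are the denominators of the best approximations to $p/q$ from below, on which the algorithm of Hirschberg and Wong is based. Their residues can be prescribed.

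**Proposition 3.2** *Let $M\ge2$ be a power of two and let $r_1=1,r_2,\dots,r_n$ be odd integers. In polynomial time one can find $q>p>0$ with $q\equiv1\pmod M$ such that the residues modulo $M$ of the indecomposable integers are exactly those of $r_1,\dots,r_n$.*

**Proof:** Put $d_1=1$, $e_0=0$ and

$$e_j=e_{j-1}+\lambda_jd_j\quad(1\le j\le n),\qquad d_{j+1}=d_j+e_j\quad(1\le j<n).$$

Choose $\lambda_j\in\{2,\dots,M+1\}$ so that $d_{j+1}\equiv r_{j+1}\pmod M$ for $j<n$, and so that $e_n\equiv1\pmod M$. Each choice is possible because $d_j\equiv r_j$ is odd. Going backwards, put $\sigma_n=0$, $\rho_n=1$ and

$$\sigma_{j-1}=\sigma_j+\lambda_j\rho_j\quad(n\ge j\ge1),\qquad \rho_{j-1}=\rho_j+\sigma_{j-1}\quad(n\ge j\ge2).$$

Let $p=\rho_1$ and $q=\sigma_0>p$. All these numbers have $O(n\log M)$ bits.

The vectors $u_j=(d_j,\rho_j)$ and $v_j=(e_j,-\sigma_j)$ satisfy $v_j=v_{j-1}+\lambda_ju_j$ and $u_{j+1}=u_j+v_j$. The pair $u_1=(1,p)$, $v_0=(0,-q)$ is a basis of the lattice

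$$\Lambda=\{(d,\rho)\in\mathbb Z^2:\ \rho\equiv pd \pmod q\}.$$

Hence all pairs $(u_j,v_j)$ and $(u_j,u_{j+1})$ are bases of $\Lambda$. The determinant of $(u_n,v_n)$ gives $e_n=q$, so $q\equiv1\pmod M$.

Consider the sequence

$$(0,q),\ u_1,\ \dots,\ u_n,\ (q,0). \tag{3.1}$$

Its first coordinates increase strictly, its second coordinates decrease strictly, and consecutive members form a basis of $\Lambda$. The cones spanned by consecutive members cover $\mathbb R^2_+$. Therefore every nonzero point of $\Lambda\cap\mathbb R^2_+$ is a sum of members. The members are pairwise incomparable, so none of them is a sum of two or more members. They are thus exactly the nonzero points of $\Lambda\cap\mathbb R^2_+$ that are not sums of two nonzero points of this set.

For $1\le d\le q$ let $x(d)=(d,\ pd\bmod q)$. A nonzero summand of $x(d)$ in $\Lambda\cap\mathbb R_+^2$ has second coordinate less than $q$, so it equals $x(d')$ for some $d'\ge1$. The equation $x(d)=x(d')+x(d'')$ is the condition of Definition 3.1. So $d$ is indecomposable if and only if $x(d)$ belongs to (3.1), that is, if and only if $d\in\{d_1,\dots,d_n,q\}$. Finally $d_j\equiv r_j$ and $q\equiv r_1\pmod M$. □

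## 4 Reading the table with few variables

A *sum instance* consists of $M,r_1,\dots,r_n$ as in Proposition 3.2, an integer $T$, and a number $R=2^\ell$, $\ell\ge1$, written in unary. It is *positive* if some $R$ of the numbers $r_j$, with repetitions allowed, have sum congruent to $T$ modulo $M$. Otherwise it is *negative*.

**Lemma 4.1** *Given a graph with $\nu$ vertices and $2\le h\le\nu$, one can construct in time $\nu^{O(1)}$ a sum instance with $R\le h(h+1)$ that is positive if and only if the graph has a clique of size $h$.*

This is a standard encoding, which we include in the Appendix.

The next step writes the $R$ chosen table entries as the digits of one integer. A wrong digit can then be located by $\ell$ halvings.

**Proposition 4.2** *From a sum instance one can construct in polynomial time an integer $N\ge2$ and a system $Ay=b$ with $O(\ell)$ rows and columns. The matrix $A$ is nonnegative, integer and without zero columns, and $b$ is positive and integer. The set*

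$$J=\{y_1:\ Ay=b,\ y\ge0\text{ and integer}\}$$

*has the following properties.*

*(i) $J\subseteq\{0,\dots,N-1\}$, and $t\in J$ if and only if $N-1-t\in J$.*

*(ii) $J\ne\{0,\dots,N-1\}$ if and only if the instance is positive.*

**Proof:** Take $p,q$ from Proposition 3.2. Write an integer $x\in[0,q^R)$ with $R$ digits in base $q$. Call $x$ *good* if each digit plus one is indecomposable. Since $q\equiv1\pmod M$, the sum of the digits is congruent to $x$ modulo $M$. So the instance is positive if and only if some good $x$ satisfies $x\equiv T-R\pmod M$.

Let $x^*=(T-R)\bmod M$. The integers of this class in $[0,q^R)$ are $x^*+Mt'$ with $0\le t'<N'$, where $N'\ge1$ because $q>M$. Put $N=2N'$. Consider the following conditions on nonnegative integer variables:

$$t\le N-1,\qquad t'\in\{t,\ N-1-t\},\qquad t'\le N'-1,\qquad x_\ell=x^*+Mt', \tag{4.1}$$

$$x_i=x_i'+q^{2^{i-1}}x_i'',\qquad x_i'\le q^{2^{i-1}}-1,\qquad x_{i-1}\in\{x_i',x_i''\}\qquad(1\le i\le\ell), \tag{4.2}$$

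$$\begin{gathered}x_0+1=d'+d'',\qquad d',d''\ge1,\qquad qw'\le pd',\qquad qw''\le pd'',\\ p(d'+d'')\le q(w'+w'')+q-1.\end{gathered} \tag{4.3}$$

Conditions (4.1) force $t'=\min\{t,N-1-t\}$. In (4.2), $x_{i-1}$ is either half of the string of $2^i$ digits of $x_i$. The possible values of $x_0$ are therefore the digits of $x_\ell$. Conditions (4.3) are solvable if and only if $x_0+1$ is decomposable. Hence $t\in\{0,\dots,N-1\}$ extends to a solution if and only if $x^*+M\min\{t,N-1-t\}$ is not good. With $y_1=t$ this gives (i) and (ii).

It remains to obtain the stated form. All variables are at most $Q=2q^R$. Replace each condition $v\in\{v',v''\}$ by

$$|v-v'|\le Qs,\qquad |v-v''|\le Q(1-s),\qquad s\le1,$$

with a new variable $s\in\mathbb N_0$. Add a slack variable to every inequality. All variables now have a common upper bound $Q'\geq 1$ of polynomial length. For each variable $v$ add a variable $\bar v$ and the equation $v+\bar v=Q'$. Adding large multiples of these equations to the others makes all coefficients nonnegative and all right-hand sides positive.

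There are $O(\ell)$ variables and equations, and the numbers have $O(R\log q)$ bits. □

## 5 From a system of equations to a set of coins

Aggregating the equations would turn $J$ into a set of representable integers in a short window. The Frobenius number depends on all the larger integers too, and we have only $O(\ell)$ coins with which to control them. We arrange that the residue classes which encode the system are the last ones to be reached.

Start from the system of Proposition 4.2. Choose $G\ge3$ of polynomial length such that $N$ divides $G+1$ and $G$ is at least every $b_i$ and every column sum of $A$. Append three new variables and three equations, each setting one of these variables equal to $G$. The set $J$ does not change. Let $m$ be the number of rows of the enlarged system, and let $|A_j|$ be the sum of column $j$. Define

$$\tau=\sum_{i=1}^m b_i\ge3G,\qquad \Theta=\tau+N,$$

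$$W_1=1,\qquad W_{i+1}=(b_i+1)W_i,\qquad W=W_{m+1},\qquad U=NW.$$

Each integer $x\in[0,U)$ has a unique expansion $x=\sum_{i\le m}x_iW_i+tW$ with $0\le x_i\le b_i$ and $0\le t<N$. Notice that $\sum_ib_iW_i=W-1$ and that $N$ divides $W$.

We introduce items, each with a *residue* and a *cost*.

| Item | Residue | Cost |
|---|---|---|
| column $j$ | $\sum_iA_{ij}W_i$, plus $W$ if $j=1$ | $\Theta\lvert A_j\rvert$ |
| row $i$, $1\le i\le m$ | $W_i$ | $\Theta+1$ |
| row $m+1$ | $W$ | $1$ |

Let $V(x)$ be the least cost of a multiset of items whose total residue is congruent to $x$ modulo $U$.

**Lemma 5.1** *For every integer $x\in[0,U)$ we have $V(x)<\Theta(\tau+1)$. Moreover $V(x)>\Theta\tau$ if and only if $x=W-1+tW$ with $t\notin J$.*

**Proof:** Using the row items according to the digits of $x$ costs $(\Theta+1)\sum_ix_i+t$. This is at most $\Theta(\tau+1)-1$. If some $x_i<b_i$, it is at most

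$$(\Theta+1)(\tau-1)+N-1=\Theta\tau-2.$$

It remains to consider $x=W-1+tW$. If $t\in J$, a solution of $Ay=b$ with $y_1=t$ gives a multiset of column items with residue $x$ and cost $\Theta\tau$.

Conversely, suppose that $y_j$ copies of column $j$ and $s_i$ copies of row $i$ reach $x$ at cost at most $\Theta\tau$. Put $g_i=(Ay)_i+s_i$ for $i\le m$. Then

$$\Theta\sum_{i\le m}g_i+\sum_{i\le m+1}s_i\le\Theta\tau,\qquad \sum_{i\le m}g_iW_i\equiv W-1\pmod W.$$

A carry replaces $b_i+1$ units in position $i$ by one unit in position $i+1$, or by nothing if $i=m$. It preserves the congruence and strictly decreases the number of units. Repeated carries transform $g$ into $b$. Hence $\sum_ig_i\ge\tau$, with equality only if $g=b$. The cost inequality now forces $g=b$ and $s=0$, so $Ay=b$. The total residue is $W-1+y_1W$, which gives $y_1\equiv t\pmod N$. Since $0\le y_1<N$, we get $t=y_1\in J$. □

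Shortest paths between residue classes are a classical way to study the Frobenius number (Brauer & Shockley 1962, Nijenhuis 1979). We now use this correspondence in reverse.

**Theorem 5.2** *From a sum instance one can construct in polynomial time $k=O(\ell)$ coins $c_1,\dots,c_k$, a positive multiple $Z$ of $c_1$, and an integer $\Delta\ge2Z$ with the following properties.*

*(i) If the instance is negative, then $F<Z$.*

*(ii) If the instance is positive, there are gaps $g,g'\in[Z,Z+c_1)$ with $g+g'=\Delta$.*

*(iii) In both cases $F$ and all the coins are at most $\Delta$, the numbers $c_1$ and $\Delta+1$ are coprime, and $\Delta$ has $k$ affinely independent representations.*

**Proof:** Put

$$E=U\Theta(\tau+1),\qquad H=2E,\qquad Z=H\Theta\tau+E,\qquad \Delta=2Z+U+W-2.$$

The numbers $E,H,Z$ are multiples of $U$. The coins are $c_1=U$ and, for each item, its residue plus $H$ times its cost. There are $O(\ell)$ of them, each of polynomial length.

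The residue of an item is at most $W$ times its cost. So the coins of a multiset of items of cost $\gamma$ have total value at least $H\gamma$, and at most $H\gamma+E$ when $\gamma\le\Theta(\tau+1)$. By Lemma 5.1, the least element of $S$ congruent to $x$ modulo $U$ lies in

$$[\,HV(x),\ HV(x)+E\,].$$

All larger integers of that class are in $S$, because $U$ is a coin. In particular the coins have greatest common divisor 1, and

$$F<Z+H\Theta\le\Delta. \tag{5.1}$$

If the instance is negative, then $V(x)\le\Theta\tau$ for all $x$. This proves (i).

If it is positive, take $t\in\{0,\dots,N-1\}\setminus J$ and $x=W-1+tW$. Then $Z+x<H\Theta\tau+H\le HV(x)$, so $g=Z+x$ is a gap. The same holds with $N-1-t$ in place of $t$. The two gaps have sum $2Z+2(W-1)+(N-1)W=\Delta$. This proves (ii).

We have $\Delta+1\equiv-1\pmod W$, and every prime dividing $U$ divides $W$. So $U$ and $\Delta+1$ are coprime.

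To find the representations, associate a pair of multisets with each item.

* For column $j$: one copy of it, against $A_{ij}$ copies of row $i$ for each $i\le m$, together with one copy of row $m+1$ if $j=1$.
* For row $i\le m$: $b_i+1$ copies of it, against one copy of row $i+1$.
* For row $m+1$: $N$ copies of it, against the empty multiset.

The two multisets of a pair have values congruent modulo $U$. Add coins $U$ to the one of smaller value. This gives two representations of one integer $\delta$. Each of the multisets costs at most

$$(\Theta+1)(G+1)\le2\Theta G\le\Theta(\tau-1).$$

Hence $\delta\le Z-H\Theta$, which also shows that all coins are at most $\Delta$. By (5.1), $\Delta-\delta\in S$. Adding one representation of $\Delta-\delta$ to both sides gives two representations of $\Delta$, with the same difference as before.

We obtain $k-1$ difference vectors. Order the items as columns first and then rows $1,\dots,m+1$, and ignore the coordinate of $U$. The vectors then form a triangular matrix with nonzero diagonal. So the representations of $\Delta$ span an affine space of dimension $k-1$. □

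## 6 The lifting function of a family of facets

Let $c_1,\dots,c_k$ and $\Delta$ satisfy (iii) of Theorem 5.2, and put $P=\Delta+1$. Define a knapsack set $Y$ by $a_1=P$ and

$$c_1a_j\equiv c_j\pmod P,\quad 1\le a_j<P\quad(j\ge2),$$

$$c_1D\equiv\Delta\pmod P,\quad 4P^2\le D<4P^2+P.$$

Let (2.1) be the Chvátal–Gomory cut with multiplier $c_1/P$, so that $\alpha_j=\lfloor c_1a_j/P\rfloor$ and $\alpha=\lfloor c_1D/P\rfloor$. Apart from its smaller capacity, Example 2.3 is the case of the coins $6,10,15$ with $\Delta=30$.

Let $\chi(x)=1$ if $x$ is a gap and $\chi(x)=0$ otherwise. Write $\langle z\rangle=c_1z\bmod P$. The lifting function is a rounding function corrected by the gaps of $S$.

**Proposition 6.1** *The inequality (2.1) defines a facet of $conv(Y)$. For $0\le z\le D$,*

$$\phi(z)\ \ge\ \lfloor c_1z/P\rfloor+\chi(\Delta-\langle z\rangle), \tag{6.1}$$

*with equality for $z\le D/2$.*

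**Proof:** We have $P\alpha_1=c_1a_1$, $P\alpha_j=c_1a_j-c_j$ for $j\ge2$, and $P\alpha=c_1D-\Delta$. Let $y$ be feasible for $\phi(z)$, with slack $s=D-z-\sum_ja_jy_j$. Then

$$P\Big(\alpha-\sum_j\alpha_jy_j\Big)=c_1z-\Delta+w,\qquad\text{where }\ w=c_1s+\sum_{j\ge2}c_jy_j\in S. \tag{6.2}$$

Thus $w\equiv\Delta-\langle z\rangle\pmod P$. Since $P>F$, the least element of $S$ in this class is

$$w^*=\Delta-\langle z\rangle+P\chi(\Delta-\langle z\rangle).$$

Substituting $w\ge w^*$ in (6.2) gives (6.1).

Now let $z\le D/2$ and let $(s,y_2,\dots,y_k)$ be any representation of $w^*$. Put

$$y_1=\frac1P\Big(D-z-s-\sum_{j\ge2}a_jy_j\Big).$$

The expression in parentheses, multiplied by $c_1$, is congruent to $\Delta-c_1z-w^*\equiv0$ modulo $P$. So $y_1$ is an integer. As $w^*<2P$, we have $s+\sum_{j\ge2}a_jy_j<2P^2\le D-z$, and so $y_1\ge0$. Hence $y$ is feasible and attains equality in (6.1).

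For $z=0$ we get $\phi(0)=\chi(\Delta)=0$. The construction above maps the representations of $\Delta$, by an injective affine map, to points of $Y$ at which (2.1) is tight. So $k$ of these points are affinely independent. Since all $a_j\le D$, the set $conv(Y)$ has dimension $k$. As $\alpha_1=c_1\ne0$, (2.1) defines a facet. □

**Proposition 6.2** *(i) If two gaps have sum $\Delta$, then the defect of $\phi$ on $[0,D/2]$ is at least $2$.*

*(ii) If $F<\Delta/2$, then*

$$\psi(z)=\lfloor c_1z/P\rfloor+\tfrac13\big(\chi(\Delta-\langle z\rangle)-\chi(\langle z\rangle)\big)$$

*is a superadditive valid lifting function, and its loss on $[0,D/2]$ is at most $2/3$.*

**Proof:** (i) Choose $u,v\in[0,P)$ such that $\langle u\rangle$ and $\langle v\rangle$ are the two gaps. Then $u+v\le D/2$ and $\langle u+v\rangle=\langle u\rangle+\langle v\rangle=\Delta$. The rounding terms in (6.1) therefore add exactly, and

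$$\phi(u)+\phi(v)-\phi(u+v)=\chi(\langle v\rangle)+\chi(\langle u\rangle)-\chi(0)=2.$$

(ii) Put $x=\langle z\rangle$. The right-hand side of (6.1) exceeds $\psi(z)$ by $\frac23\chi(\Delta-x)+\frac13\chi(x)$. The numbers $x$ and $\Delta-x$ are not both gaps, so this amount lies in $[0,2/3]$. This proves $\psi\le\phi$ and the bound on the loss.

For superadditivity let $\eta(x)=\chi(\Delta-x)-\chi(x)\in\{-1,0,1\}$, and put $x=\langle u\rangle$, $x'=\langle v\rangle$.

Case $x+x'\ge P$. The rounding term at $u+v$ exceeds the sum of those at $u$ and $v$ by 1. Hence $\psi(u+v)-\psi(u)-\psi(v)\ge1-3\cdot\frac13=0$.

Case $x+x'\le\Delta$. The rounding terms add exactly. Put $x''=\Delta-x-x'$, so that $\eta(x+x')=-\eta(x'')$. We must show that

$$\eta(x)+\eta(x')+\eta(x'')\le0.$$

This is clear if no term is positive. By symmetry suppose $\eta(x)=1$. Then $x'+x''=\Delta-x$ is a gap. So $x',x''<\Delta/2$, and neither $\Delta-x'$ nor $\Delta-x''$ is a gap. Since $S$ is closed under addition, at least one of $x',x''$ is a gap. Hence $\eta(x')+\eta(x'')\le-1$. □

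## 7 Lower bounds

In problems (b), (c) and (d) below, the input contains a knapsack set $Y$ with $k$ variables and a facet defining inequality (2.1).

**Theorem 7.1** *There is an absolute constant $c>0$ such that each of the following problems is W[1]-hard with respect to $k$ and, under ETH, has no algorithm with running time $f(k)L^{O(2^{ck})}$ for any computable $f$.*

*(a) Given $k$ coins and an integer $Z$, is the Frobenius number at least $Z$?*

*(b) Does every superadditive valid lifting function have loss at least $1$ on $[0,D/2]$?*

*(c) Is the defect of $\phi$ on $[0,D/2]$ at least $2$?*

*(d) Given also $B\le D$, does $\phi$ fail to be superadditive on $[0,B]$?*

*For (b) and (c) this holds even if the facet is a Chvátal–Gomory cut and, whenever the answer is no, some superadditive valid lifting function has loss at most $2/3$ on $[0,D/2]$.*

**Proof:** Take a graph with $\nu$ vertices and $2\le h\le\nu$. Apply Lemma 4.1 and Theorem 5.2. In time $\nu^{O(1)}$ we obtain $k\le C\log h$ coins, where $C$ is an absolute constant.

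The graph has a clique of size $h$ if and only if $F\ge Z$. This is a reduction to (a).

For (b) and (c) use the facet of Section 6. If there is a clique, Proposition 6.2(i) gives defect at least 2, and Lemma 2.2 gives loss at least 1. If there is none, then $F<Z\le\Delta/2$, and Proposition 6.2(ii) gives a function with loss at most $2/3$. By Lemma 2.2 the defect is then less than 2.

For (d) let $D=(Z+c_1)\prod_jc_j$. Take $\sum_jc_jy_j\le D$ both as the knapsack constraint and as (2.1). It defines a facet, since it is tight at an integer point on each axis. Here $\phi(z)\ge z$, with equality if and only if $D-z\in S$. Put $B=D-Z$. Since $Z\in S$, we have $\phi(B)=B$. If there is no clique, then $\phi(z)=z$ on $[0,B]$. If there is one, take a gap $g\in[Z,Z+c_1)$ and put $u=D-g\in[0,B]$. Then $\phi(u)+\phi(B-u)>B=\phi(B)$.

All four reductions run in polynomial time and have $k\le C\log h$, which proves W[1]-hardness. Let $c=1/(2C)$. Then $2^{ck}\le\sqrt h$ and $L\le\nu^{O(1)}$. An algorithm as in the statement would decide the clique problem in time $f'(h)\nu^{O(\sqrt h)}$ with $f'$ computable. By Theorem 2.4 this contradicts ETH. □

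**Remark 7.2** *The instances have $L\ge\log N\ge R-1\ge h-1$. So the four problems are NP-hard already for $k=O(\log L)$.*

## 8 An upper bound

In this section $k\ge2$, and $f$ denotes a computable function of the dimensions of the problem, not necessarily the same at each occurrence. We use Lenstra's theorem that an integer program with $n$ variables and length $L$ can be solved in time $f(n)L^{O(1)}$.

For a lattice $\Lambda$ of full rank in $\mathbb R^r$ and a convex body $K\subseteq\mathbb R^r$, the *covering radius* is the least $\mu$ with $\Lambda+\mu K=\mathbb R^r$.

**Theorem 8.1** (Reis & Rothvoss 2023) *There is an absolute constant $C_0$ with the following property. If $\mu$ is the covering radius of $\Lambda$ and $K$, then for some $1\le d\le r$ there is a linear map $\pi:\mathbb R^r\to\mathbb R^d$ with $\pi(\Lambda)=\mathbb Z^d$ and*

$$\operatorname{vol}(\pi K)\le\big(C_0\log^3(2r)/\mu\big)^d.$$

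Put $\kappa=\lceil C_0\rceil\lceil\log 2k\rceil^3$ and $\omega=k\,(k!)^2(2\kappa)^k$.

Let $A\in\mathbb Z^{m\times k}$ be such that $Ay\le0$ only for $y=0$, and let $\beta\in\mathbb Z^m$. We assume that the entries of $A$ and $\beta$ are at most $2^L$ in absolute value, with $L\ge2$. The integer solutions of $Ay\le\beta$ are those of $Ay<\beta+\mathbf 1$. A *slice* is a set

$$K=\{y\in\mathbb R^k:\ Ay<\beta+\mathbf 1,\ Cy=\gamma\},$$

where $C$ is an integer matrix with $j\ge0$ rows, $C\mathbb Z^k=\mathbb Z^j$ and $\gamma\in\mathbb Z^j$. A slice is bounded, and it is open in the space $Cy=\gamma$.

For a nonempty slice and a row vector $e$, let $w_K(e)=\sup_Key-\inf_Key$. If $j<k$, let $w(K)$ be the minimum of $w_K(e)$ over the integer vectors $e$ outside the row space of $C$.

The next two lemmas are proved in the Appendix. The first gives a branching with few nonempty branches. The second gives a short list of directions for it that does not depend on the right-hand side.

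**Lemma 8.2** *Let $K$ be a nonempty slice without integer points. Then $j<k$, and there is an integer matrix $E$ with $d\ge1$ rows such that*

*(i) the rows of $C$ and $E$ together map $\mathbb Z^k$ onto $\mathbb Z^{j+d}$;*

*(ii) every row $e$ of $E$ satisfies $w_K(e)\le\omega\min\{1,w(K)\}$;*

*(iii) $EK$ contains at most $(2\kappa)^d$ integer points.*

These properties are preserved when integer combinations of the rows of $C$ are added to the rows of $E$.

**Lemma 8.3** *Suppose $j<k$ and the entries of $C$ have at most $L'$ bits, where $L'\ge L$. From $A$, $C$ and $L'$ one can compute, in time $f\cdot(L')^{m+O(1)}$, a list of at most $f\cdot(L')^m$ integer vectors of at most $f\cdot L'$ bits with the following property. For all $\beta,\gamma$ with $K\neq\emptyset$, every integer vector $e$ with $w_K(e)\le\omega\,w(K)$ is in the list, up to an integer combination of the rows of $C$.*

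**Proposition 8.4** *Given $A$ and $L$, one can compute in time $f\cdot L^{m(\log2k)^{O(k)}}$ a list of linear systems in $\beta$ and auxiliary variables $\xi$. Each system has at most $f$ variables and inequalities, and coefficients of at most $f\cdot L$ bits. For every $\beta\in\mathbb Z^m$ with $\|\beta\|_\infty\le2^L$, the system $Ay\le\beta$ has no integer solution if and only if some listed system has an integer solution $\xi$.*

**Proof:** A *certificate* is a finite tree of slices whose root is $\{y:Ay<\beta+\mathbf 1\}$ and whose leaves are empty. An inner node $K$ carries a matrix $E$ satisfying (i) of Lemma 8.2 and a vector $\xi\in\mathbb Z^d$ such that, for each $i$,

$$K\cap\{y:(Ey)_i\le\xi_i-1\}=\emptyset,\qquad K\cap\{y:(Ey)_i\ge\xi_i+\omega\}=\emptyset. \tag{8.1}$$

Its children are the slices $K\cap\{y:Ey=\xi+v\}$ with $v\in\{0,\dots,\omega-1\}^d$. An integer point of an inner node belongs to one of its children. So a certificate proves that the root has no integer point.

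Conversely, suppose that the root has no integer point. At each nonempty node take $E$ from Lemma 8.2, with rows in the list of Lemma 8.3, and put $\xi_i=\lfloor\inf_K(Ey)_i\rfloor+1$. Then (8.1) holds, because $K$ is relatively open and each row has width at most $\omega$.

A node of dimension $r$ has at most $(2\kappa)^d$ nonempty children, each of dimension $r-d$. There is no nonempty node of dimension 0. By induction, the subtree of a node of dimension $r$ has at most $r(2\kappa)^r$ inner nodes. So there is a certificate with at most $T=k(2\kappa)^k$ inner nodes. Its depth is at most $k$, so all its matrices have entries of at most $f\cdot L$ bits.

The *skeleton* of a certificate consists of the tree and the matrices $E$, without $\beta$ and the vectors $\xi$. Since the lists of Lemma 8.3 do not depend on $\beta$ or $\gamma$, we can enumerate from the root all skeletons with at most $T$ inner nodes and rows taken from these lists. There are at most $f\cdot L^{mkT}$ of them.

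Fix a skeleton. It gives a certificate exactly when the conditions (8.1) hold and the leaves are empty. Each of these at most $f$ conditions says that a system of strict and weak linear inequalities in $y$ has no real solution. The matrix of that system is known, and its right-hand side is affine in $\beta$ and the vectors $\xi$. By Fourier–Motzkin elimination, the condition is a disjunction of at most $f$ linear inequalities in $(\beta,\xi)$ with integer coefficients of at most $f\cdot L$ bits. Strict inequalities can be made weak because $(\beta,\xi)$ is integer. Choosing one inequality from each disjunction, in all possible ways and for all skeletons, gives the required list. □

**Theorem 8.5** *For $k\ge2$, the following can be computed in time $f(k)L^{(\log2k)^{O(k)}}$, with $f$ computable:*

*(a) the Frobenius number of $k$ coins;*

*(b) the defect on $[0,B]$ of the lifting function of a valid inequality (2.1) for $Y$, for any given $0\le B\le D$.*

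**Proof:** We apply Proposition 8.4 with $m=k+2$, after multiplying $L$ by a constant.

(a) Use the system $y\ge0$, $\sum_jc_jy_j=z$. Every class modulo the smallest coin $c$ is reached with fewer than $c$ coins, so $-1\le F\le\max_jc_j^2$. Maximize $z$ in this range over each listed system by Lenstra's algorithm, and take the largest value.

(b) The values of $\phi$ are integers in $[0,\alpha]$. For an integer $p$, we have $\phi(u)\ge p$ if and only if

$$y\ge0,\qquad\sum_ja_jy_j\le D-u,\qquad\sum_j\alpha_jy_j\ge\alpha-p+1$$

has no integer solution. The defect is the maximum of $p+p'-(\alpha-\sum_j\alpha_j\bar y_j)$ over nonnegative integers $u,v,p,p',\bar y_1,\dots,\bar y_k$ subject to

$$u+v\le B,\qquad p,p'\le\alpha,\qquad \sum_ja_j\bar y_j\le D-u-v,\qquad\phi(u)\ge p,\qquad\phi(v)\ge p'.$$

Replace the last two conditions by a pair of listed systems, in all possible ways. Each resulting integer program has at most $f(k)$ variables and is solved by Lenstra's algorithm. □

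**Remark 8.6** *With $B=D$, Theorem 8.5 decides whether $\phi$ is superadditive on its whole domain. We have not proved a lower bound for that special case, since Theorem 7.1(d) uses $B<D$. Nor do we claim an upper bound for problem (b) of Theorem 7.1 without its promise, since Lemma 2.2 bounds the least loss in one direction only.*

## 9 Appendix

**Proof of Lemma 4.1.** Number the vertices $1,\dots,\nu$. We use vectors with a *counter* coordinate for each $i\in\{1,\dots,h\}$, a counter coordinate for each pair $i<j$, and a *check* coordinate for each ordered pair $(i,j)$ with $i\ne j$. Take the following vectors, whose unmentioned entries are zero.

* The zero vector.
* For each $i$ and each vertex $v$: entry 1 in counter $i$, and entry $\nu-v$ in every check $(i,j)$.
* For each $i<j$ and each ordered pair $(v,w)$ of adjacent vertices: entry 1 in counter $\{i,j\}$, entry $v$ in check $(i,j)$, and entry $w$ in check $(j,i)$.

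The target has 1 in every counter and $\nu$ in every check. Let $R$ be the least power of two with $R\ge h+\binom h2$.

A sum equal to the target selects one vertex for each $i$ and one edge for each pair. The checks say that the selected edges join the selected vertices. So the target is a sum of $R$ of these vectors if and only if there is a clique of size $h$.

Read the vectors as integers in base $R\nu+1$, so that sums of $R$ of them have no carries. Replace each integer $x$ by $2x+1$, and the target $T_0$ by $T=2T_0+R$. The zero vector gives $r_1=1$. Let $M$ be the least power of two greater than $T$ and $R\max_jr_j$. A sum of $R$ of the $r_j$ is then congruent to $T$ only if it equals $T$. □

**Proof of Lemma 8.2.** The space $Cy=\gamma$ contains an integer point, which we translate to the origin. If $j=k$, this point would be all of $K$. So $j<k$.

Let $\Lambda=\mathbb Z^k\cap\ker C$. It is a direct summand of $\mathbb Z^k$. Hence any linear map taking $\Lambda$ onto $\mathbb Z^d$ is the restriction of an integer matrix $E$, and this matrix satisfies (i).

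Suppose $w(K)\le1$. Take for $E$ one vector attaining $w(K)$. By minimality it maps $\Lambda$ onto $\mathbb Z$. The set $EK$ is an open interval of length at most 1, so (ii) and (iii) hold.

Suppose $w(K)>1$. Let $\bar K$ be the closure of $K$, and let $\mu$ be the covering radius of $\Lambda$ and $\bar K$. Every translate of $\mu\bar K$ meets $\Lambda$. If $\mu<1$, one such translate would lie in $K$. So $\mu\ge1$. Theorem 8.1 gives $\pi$ with

$$\operatorname{vol}(\pi\bar K)\le(\kappa/\mu)^d\le\kappa^d.$$

We count the integer points of $\pi\bar K$ by a volume argument, as in Dadush (2012). The integer translates of $\mu\pi\bar K$ cover $\mathbb R^d$, so this set contains a measurable fundamental domain of $\mathbb Z^d$. The translates of that domain by the integer points of $\pi\bar K$ are disjoint and lie in $(1+\mu)\pi\bar K$. Their number is at most $(1+\mu)^d(\kappa/\mu)^d\le(2\kappa)^d$. This gives (iii).

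The width of $\pi\bar K$ in a direction is a norm, whose unit ball is the polar $B^\circ$ of $B=\pi\bar K-\pi\bar K$. Let $\lambda_1\le\dots\le\lambda_d$ be its successive minima on $\mathbb Z^d$. We use the second theorem of Minkowski and the inequalities of Mahler and of Rogers and Shephard (see Gruber & Lekkerkerker 1987):

$$\lambda_1\cdots\lambda_d\operatorname{vol}(B^\circ)\le2^d,\qquad \operatorname{vol}(B)\operatorname{vol}(B^\circ)\ge\frac{4^d}{(d!)^2},\qquad \operatorname{vol}(B)\le4^d\operatorname{vol}(\pi\bar K).$$

They give $\lambda_1\cdots\lambda_d\le(d!)^2(2\kappa)^d$. Since $\lambda_1\ge w(K)>1$, the same bound holds for $\lambda_d$. The lattice $\mathbb Z^d$ has a basis of vectors of norm at most $d\lambda_d\le\omega$. Composing $\pi$ with the corresponding unimodular matrix gives (ii) and preserves (i) and (iii). □

**Proof of Lemma 8.3.** Let $K$ be nonempty, and let $A_i$ be row $i$ of $A$. Put

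$$s_i=\max_{y\in\bar K}(\beta_i+1-A_iy)>0.$$

The maximum is attained at a vertex of $\bar K$, whose denominators divide a subdeterminant of the matrix formed by $A$ and $C$. Also $\bar K$ lies in the polytope $Ay\le\beta+\mathbf 1$. By Cramer's rule, $|\log s_i|\le f\cdot L'$. Let $\hat s_i\in[s_i,2s_i)$ be a power of two. There are at most $f\cdot(L')^m$ possible vectors $\hat s$.

Define

$$B_{\hat s}=\{x\in\ker C:\ |A_ix|\le\hat s_i,\ i=1,\dots,m\},\qquad \|e\|=\max_{x\in B_{\hat s}}ex.$$

Since $A$ has rank $k$, this is a norm on the dual space of $\ker C$.

On $\bar K$ the slack of row $i$ lies in $[0,s_i]$, so $\bar K-\bar K\subseteq B_{\hat s}$. Let $y^\circ$ be the mean of $m$ points attaining $s_1,\dots,s_m$. Its slack in row $i$ is at least $s_i/m$, so $y^\circ+\frac1{2m}B_{\hat s}\subseteq\bar K$. Therefore

$$\|e\|/m\le w_K(e)\le\|e\|.$$

Let $\Lambda^*$ be the lattice dual to $\mathbb Z^k\cap\ker C$. Its elements are the integer row vectors modulo integer combinations of the rows of $C$. Let $\lambda$ be the least norm of a nonzero element of $\Lambda^*$. Then $w(K)\le\lambda$, so $w_K(e)\le\omega\,w(K)$ implies $\|e\|\le m\omega\lambda$.

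The open balls of radius $\lambda/2$ around the points of $\Lambda^*$ are disjoint. So at most $(2m\omega+1)^k$ points of $\Lambda^*$ satisfy $\|e\|\le m\omega\lambda$. The norm is polyhedral and is determined by $A$, $C$ and $\hat s$. Hence $\lambda$ and these points can be computed by Lenstra's algorithm in time $f\cdot(L')^{O(1)}$. A Hermite normal form of $C$ gives representatives in $\mathbb Z^k$ with at most $f\cdot L'$ bits. The union of these sets over all $\hat s$ is the required list. □
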